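# Minimax Estimation of Residual Variance for Regression Trees and Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out-of-bag errors estimate the residual variance with a bias equal to the risk of the fitted forest. We determine how much of this bias any method can remove. Let the regression function be a tree with $t$ leaves, or an average of arbitrarily many such trees, and let $n$ responses and $N\ge n$ covariate vectors from an unknown design be observed. Up to a factor $n^{o(1)}$, the minimax error is
$$n^{-1/2}+(t/n^2)^{1/3}+t/N,$$
and an explicit quadratic estimator attains it. For forests, this improves polynomially on the out-of-bag error of every learner. For a single tree and $N=n$, no polynomial improvement is possible. In slowly growing dimension, this remains true for Gaussian errors and designs arbitrarily close to uniform. Finally, for two-component ensembles of any convex function class, estimating the residual variance requires almost as many observations as estimating the regression function.

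## 1. Introduction

A random forest [1] provides out-of-bag (OOB) residuals at no extra cost, and their variance is the usual estimate of the residual variance $\sigma^2$. Mendez and Lohr [2] proposed corrections for its upward bias. Ramosaj and Pauly [3] proved that it is consistent whenever the forest is $L_2$-consistent, and noted that their argument extends to other learners. Prediction intervals based on this result were given in [4]. Two questions remain: how much can a bias correction achieve, and is a consistent regression estimate needed at all?

For smooth regression functions, the variance is known to be polynomially easier to estimate than the regression function, even under an unknown design [5, 6]. The minimax exponent for higher smoothness was found recently by Aronow and Lopatto [7]; see also [8]. The estimators compare responses at very close covariate values. One might expect the same for a tree with $t$ leaves, since pairs of observations share a leaf once $n\gg\sqrt t$. However, the shapes of the leaves are unknown and vary with the location, so it is unclear which pairs are close.

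Here we determine the minimax exponent for trees and forests. It turns out that close pairs help only when the design is known or unlabeled covariates are abundant. Otherwise the error is $n^{-1/2}+t/n$. The main new argument shows that small fluctuations of the design density can conceal the direction in which a cell is split.

The closest results concern other models or other tasks. In high-dimensional linear regression, Verzelen and Gassiat [9] showed that an unknown covariance matrix can make $\sigma^2$ almost as hard to estimate as the signal. Kong and Valiant [10] studied estimation from sublinear samples in that model. Trees can be tested, in a relaxed sense, from about $\sqrt t$ noiseless observations under the uniform design [11], whereas distribution-free testing needs almost $t$ [12]. The latter bound uses finitely supported designs whose repeated points would reveal a constant variance, so it does not apply here.

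We borrow Gaussian moment matching from [13, 6]. Joint perturbation of design and regression function, and three-point responses, appear in [7]. Our estimator uses the range tree of [14], and the reduction to ranks by Ramsey's theorem follows [15, 16].

Section 2 introduces the model and an approximation result. Section 3 contains the estimator, the lower bounds and the converse to [3]. All proofs are collected in the appendix.

## 2. Model Framework and Forest Classes

Let $\mathbf X\in[0,1]^p$ and
$$Y=m(\mathbf X)+\epsilon,\quad |m|\le1,\quad \mathbb E[\epsilon\mid\mathbf X]=0,\quad \mathbb E[\epsilon^2\mid\mathbf X]=\sigma^2,\quad \mathbb E[\epsilon^4\mid\mathbf X]\le16. \tag{1}$$
From $N$ independent copies we observe $\mathbf X_1,\dots,\mathbf X_N$ and $Y_1,\dots,Y_n$, where $4\le n\le N\le n^2$. The ordinary regression sample has $N=n$. The law of $\mathbf X$ is called the design. It is *$\eta$-uniform* if it has a density with values in $[1-\eta,1+\eta]$.

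Let $\mathcal T_t$ be the class of regression trees with axis-parallel cuts, at most $t$ leaves and values in $[-1,1]$. Let $\mathcal F_t$ be the class of averages $\mathbb E_\Theta[T_\Theta]$ with $T_\Theta\in\mathcal T_t$. It contains both finite and infinite forests. For a class $\mathcal M$, put
$$\mathcal R(\mathcal M)=\inf_{\hat\sigma^2}\ \sup\ \mathbb E|\hat\sigma^2-\sigma^2|,$$
where the supremum runs over all distributions (1) with $m\in\mathcal M$. Estimators may be randomized. We write $\mathcal R_\eta(\mathcal M)$ when the design is required to be $\eta$-uniform.

Our estimator rests on one linear space that approximates all forests at the observed covariates. Put $L=1+\lceil\log_2N\rceil$ and fix an integer $b\ge2L^{p-1}$. Ties in rankings are broken by independent uniform variables. For $S\subseteq\{1,\dots,N\}$ define families of subsets recursively:

- $\mathcal B_1(S)$ consists of the $\lfloor|S|/b\rfloor$ successive runs of length $b$ obtained by ranking $S$ on the first covariate.
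- For $j\ge2$, rank $S$ on covariate $j$. A dyadic run consists of the elements with ranks in $(i2^l,(i+1)2^l]$, where $i\ge0$ and $0\le l<L$. Then $\mathcal B_j(S)$ is the union of the families $\mathcal B_{j-1}(S')$ over all dyadic runs $S'$.

Let $H$ be the orthogonal projection in $\mathbb R^N$ onto the span of the indicators of the sets in $\mathcal B_p(\{1,\dots,N\})$, and let $D$ be its rank.

**Lemma 1.** *We have $D\le L^{p-1}N/b\le N/2$. For every $t$ and every $f\in\mathcal F_t$, the vector $\mathbf f=(f(\mathbf X_i))_{i\le N}$ satisfies*
$$\|(I-H)\mathbf f\|^2\le2^pL^{p-1}tb.$$

## 3. Residual Variance Estimation

We propose
$$\hat\sigma_b^2=\frac N{N-D}\Big[\frac1n\sum_{i\le n}(1-H_{ii})Y_i^2-\frac{N-1}{n(n-1)}\sum_{i\ne j\le n}H_{ij}Y_iY_j\Big]. \tag{2}$$
For $N=n$ this is the residual mean square $\|(I-H)\mathbf Y\|^2/(n-D)$. Write
$$\psi=n^{-1/2}+(t/n^2)^{1/3}+t/N.$$

**Theorem 1.** *Assume Model (1) with an arbitrary design. There is an absolute constant $C$ such that the following holds.*

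*(a) For every $t$,*
$$\mathbb E|\hat\sigma_b^2-\sigma^2|\le4\inf_{f\in\mathcal F_t}\mathbb E[(m-f)^2(\mathbf X)]+\frac{2^{p+2}L^{p-1}tb}N+\frac C{\sqrt n}+\frac Cn\sqrt{\frac{L^{p-1}N}b}.$$

*(b) If $m\in\mathcal F_t$ and $b=\lceil L^{p-1}\max\{2,N(tn)^{-2/3}\}\rceil$, the risk is at most $C2^pL^{2p-2}\psi$. For $N=n$, the choice $b=2L^{p-1}$ gives this bound for all $t$ simultaneously.*

*(c) Let $N=n$, let $p$ be fixed and $m\in\mathcal F_{t_n}$. If $b/L^{p-1}\to\infty$ and $t_nbL^{p-1}=o(\sqrt n)$, then*
$$\sqrt n\ \mathbb E\Big|\hat\sigma_b^2-\frac1n\sum_{i\le n}\epsilon_i^2\Big|\to0.$$
*For a fixed error law, $\sqrt n(\hat\sigma_b^2-\sigma^2)$ is therefore asymptotically $\mathcal N(0,\operatorname{Var}(\epsilon^2))$.*

**Remark 1 (Comparison with OOB Errors).** Let $N=n$.

(a) Suppose $\hat m^{(i)}$ is trained without observation $i$, as an OOB prediction is. The bias of $n^{-1}\sum_i(Y_i-\hat m^{(i)}(\mathbf X_i))^2$ is then the average $L_2$-risk of the $\hat m^{(i)}$. Theorem 1(a) involves only the approximation error of the best forest, whether or not CART finds it.

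(b) For $3\le t\le n$, the worst-case OOB bias over $\mathcal F_t$ is at least of order $(t/n)^{2/3}$, for every learner. To see this, take $K=\lceil(t^2n)^{1/3}\rceil$ equal intervals. Every sign pattern on them with amplitude $1/\lceil K/(t-2)\rceil\asymp(t/n)^{1/3}$ belongs to $\mathcal F_t$, and Assouad's lemma applies. A root-$n$ rate for the OOB error thus requires $t=O(n^{1/4})$. Estimator (2) allows $t$ up to $\sqrt n$, apart from logarithms.

### 3.1. Limits of Bias-corrected Estimation

The next result applies to every estimator, including the bootstrap corrections in [2, 3].

**Theorem 2.** *Fix $p\ge1$ and $\kappa>0$. For all sufficiently large $n$, all $n\le N\le n^2$ and all $1\le t\le N$,*
$$n^{-\kappa}\psi\le\mathcal R(\mathcal T_t)\le\mathcal R(\mathcal F_t)\le C2^pL^{2p-2}\psi.$$
*The lower bound holds with Gaussian errors independent of $\mathbf X$. For estimators that use the covariates only through their coordinatewise ranks, it holds under the uniform design.*

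The last statement covers all procedures invariant under increasing transformations of the covariates. For other procedures, the proof uses very irregular designs. These can be dispensed with, at a cost in the exponent that vanishes as the dimension grows.

**Theorem 3.** *Fix $p\ge1$, $\kappa>0$ and $\eta\in(0,1)$. For all sufficiently large $n$, all $n\le N\le n^2$ and all $1\le t\le N$,*
$$\mathcal R_0(\mathcal T_t)\ge n^{-\kappa}\big(n^{-1/2}+(t/n^2)^{1/3}\big),\qquad \mathcal R_\eta(\mathcal T_t)\ge n^{-\kappa}\,\frac{t/N}{\lceil(t^2/N)^{1/(p+2)}\rceil}.$$
*Both bounds hold with Gaussian errors independent of $\mathbf X$.*

**Corollary 1.** *Let $N=n$, $t\le n$, and $p\to\infty$ with $p=o(\log n/\log\log n)$. For $\mathcal M\in\{\mathcal T_t,\mathcal F_t\}$ and every fixed $\eta\in(0,1)$,*
$$\mathcal R_0(\mathcal M)=n^{o(1)}\big(n^{-1/2}+(t/n^2)^{1/3}\big),\qquad \mathcal R_\eta(\mathcal M)=n^{o(1)}\big(n^{-1/2}+t/n\big).$$

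For a single tree, $t/n$ is also the usual least squares regression rate, up to logarithms (cf. [17]). The OOB bias of an optimal tree learner therefore cannot be reduced by a power of $n$ in any way that improves the rate. For forests with $t=n^{3/4}$, the worst-case OOB bias is at least of order $n^{-1/6}$. The optimal error is about $n^{-1/4}$, and knowledge of the design lowers it to about $n^{-5/12}$.

### 3.2. Necessity of Consistent Regression Estimates

We now turn to the assumption in [3], for forests and for other ensemble methods. Let $\mathcal G$ be a convex, pointwise separable class of measurable $[-1,1]$-valued functions on any space. An example is the class of averages of a given family of base predictors. Consider Model (1) with $N=n$, two groups of covariates and
$$m(\mathbf x,\mathbf x')=\tfrac12\big(g(\mathbf x)+g'(\mathbf x')\big),\qquad g,g'\in\mathcal G.$$
Let $n_{reg}(u)$ be the least $n\ge1$ at which some estimator satisfies $\mathbb E[(\hat m-m)^2(\mathbf X)]\le u$ for all such distributions. Define $n_{var}(u)$ in the same way through $\mathbb E|\hat\sigma^2-\sigma^2|\le u$.

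**Theorem 4.** *Fix $\kappa>0$ and let $N=n$.*

*(a) For $p\ge2$ and $\eta\in(0,1)$ there is $c>0$ such that $\mathcal R_\eta(\mathcal F_t)\ge c$ for all large $n$ and all $t\ge n^{1+\kappa}$. Forests of two trees suffice.*

*(b) For every $u\in(0,1)$ there are $u'>0$ and $C<\infty$, depending only on $u$ and $\kappa$, such that for every $\mathcal G$,*
$$n_{reg}(u)\le C\,n_{var}(u')^{1+\kappa}.$$

**Remark 2 (Scope).** (a) Theorem 4 uses bounded errors with constant conditional variance, as permitted in Remark 1(b) of [3]. We do not claim it for independent errors.

(b) All lower bounds concern uniform performance over a class. They are compatible with the consistency of nearest neighbor estimates for each fixed distribution [18].

## 4. Conclusion

Under an unknown design, the residual variance of a tree or forest model can be estimated with error $n^{-1/2}+t/n$, and no polynomial improvement is possible. For forests this is faster than any OOB error. For single trees it matches the regression rate, apart from the parametric term. Unlabeled covariates replace $t/n$ by $t/N$ until the known-design rate is reached. For two-component ensembles, the implication from consistent regression to consistent variance estimation can be reversed, up to an arbitrarily small power of the sample size.

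We have not determined the subpolynomial factors. The exact exponent for $\eta$-uniform designs in a fixed dimension $p\ge2$ also remains open. There, Theorems 1 and 3 differ by at most $N^{1/(p+2)+o(1)}$.

## 5. Appendix

We first prove Lemma 1 and Theorem 1. A common testing lemma then gives Theorems 2 and 3. The proofs of Corollary 1 and Theorem 4 come last.

**Proof of Lemma 1.** The dyadic runs at each of the $L$ levels partition $S$. Induction gives $|\mathcal B_j(S)|\le L^{j-1}|S|/b$, which bounds $D$.

Impose an interval constraint on each of the first $j$ covariates. We claim that the selected elements of $S$ form a disjoint union of members of $\mathcal B_j(S)$ and at most $2b(2L)^{j-1}$ further elements. For $j=1$, only an incomplete run at each end is left over. For $j\ge2$, the constraint on covariate $j$ selects consecutive ranks. These split into at most $2L$ disjoint dyadic runs, and the induction hypothesis applies in each.

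Apply the claim to every leaf of a tree. This gives a vector in the range of $H$ that differs from $\mathbf f$ in at most $2^pL^{p-1}tb$ entries, each by at most one. Jensen's inequality extends the bound to forests. ∎

**Proof of Theorem 1.** Include the unobserved responses in $\mathbf Y=\mathbf m+\boldsymbol\epsilon\in\mathbb R^N$, and put $Q=(I-H)/(N-D)$. Then $\operatorname{tr}Q=1$ and $\|Q\|_F^2=1/(N-D)\le2/N$. For a symmetric matrix $M$ determined by the covariates, $\boldsymbol\epsilon^\top M\boldsymbol\epsilon$ has conditional mean $\sigma^2\operatorname{tr}M$ and conditional variance at most $32\|M\|_F^2$. Consider
$$\mathbf Y^\top Q\mathbf Y-\sigma^2=\mathbf m^\top Q\mathbf m+2\mathbf m^\top Q\boldsymbol\epsilon+(\boldsymbol\epsilon^\top Q\boldsymbol\epsilon-\sigma^2). \tag{3}$$
The middle term has conditional variance $4\sigma^2\mathbf m^\top Q\mathbf m/(N-D)$. Hence the last two terms are $O(N^{-1/2})$ in $L_2$. By Lemma 1, for every $f\in\mathcal F_t$,
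$$\mathbf m^\top Q\mathbf m\le\frac4N\big(\|\mathbf m-\mathbf f\|^2+2^pL^{p-1}tb\big).$$

It remains to compare (2) with $\mathbf Y^\top Q\mathbf Y$. By exchangeability, we may regard the labeled indices as a simple random sample drawn independently of the complete data. Given those data, (2) has mean $\mathbf Y^\top Q\mathbf Y$. Its first average has variance at most $(nN)^{-1}\sum_{i\le N}Y_i^4$.

The second is the average, over ordered sampled pairs, of $u_{ij}=(N-1)H_{ij}Y_iY_j$. Put
$$\zeta_1=\frac1N\sum_i\Big(\frac1{N-1}\sum_{j\ne i}u_{ij}\Big)^2,\qquad \zeta_2=\frac1{N(N-1)}\sum_{i\ne j}u_{ij}^2.$$
Centering the array increases neither quantity. For a centered array, direct summation bounds the covariance of two sampled pairs as follows:

- by $\zeta_2$ if they share both indices;
- by $\zeta_1(N-1)/(N-2)$ if they share one;
- by $2\zeta_2/((N-2)(N-3))$ if they are disjoint.

The variance of the average is thus at most $C(\zeta_1/n+\zeta_2/n^2)$.

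Since $\mathbb E[Y^2\mid\mathbf X]\le5$, we have $\mathbb E\zeta_2\le25\,\mathbb ED$. The matrix $H^0=H-\operatorname{diag}H$ has operator norm at most one, and $Y_i$ is conditionally independent of $(H^0\mathbf Y)_i$. Therefore $\mathbb E\zeta_1\le5N^{-1}\mathbb E\|H^0\mathbf Y\|^2\le25$. This proves (a), and (b) follows by substitution.

In (c), we have $D=o(n)$ and $\mathbf m^\top Q\mathbf m=o(n^{-1/2})$. The middle term of (3) is then $o(n^{-1/2})$ in $L_2$. Finally, $Q-I/n$ has trace zero and squared Frobenius norm $1/(n-D)-1/n=o(1/n)$. ∎

**Blocks and templates.** Fix $\kappa\in(0,1)$ and $k=\lceil2/\kappa\rceil$. From now on, constants may depend on $\kappa,p,\eta$. Consider $\nu\in\{n,N\}$ observations, all with responses, and put $\tau=\nu^{-\kappa}$. For standard normal $Z$ define
$$r(x,v)=\big(\mathbb E(x+\sqrt vZ)^j\big)_{j=0}^k\in\mathbb R^{k+1}.$$
This vector is polynomial in $(x,v)$ and has zeroth coordinate one. Fix a set $\mathcal A\subset[-1,1]$ of $k+1$ points. By Vandermonde's determinant, each $F\in\mathbb R^{k+1}$ has a unique expansion
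$$F=\sum_{a\in\mathcal A}c_a(F)\,r(a,0),\qquad\text{and then}\quad\sum_ac_a(F)=F_0. \tag{4}$$

Cut the cube along the first axis into $R$ congruent *blocks*. A *template* is a probability law on pairs $(\pi,f)$, where $\pi\ge0$ has average one on a block and $f$ is a $[-1,1]$-valued tree on it. The empty template $g_0$ has $\pi=1$ and $f=0$. Given a template for each block, we draw these pairs independently. We then take design density $\pi$, regression function $\tau f$ and independent $\mathcal N(0,1+\tau^2v)$ errors.

We use three families of templates, each containing $g_0$. In each family, the information in $j$ observations from a block reduces to:

- a *configuration* $\mathbf z$, whose law is the same for all templates;
- outcomes $(h_l,Y_l)$, $l\le j$, where $h_l$ lies in a fixed set of one or two labels.

Given $\mathbf z$ and latent variables, the outcomes are independent. The label $h_l$ equals $h$ with probability $\theta_{lh}$, and then $Y_l\sim\mathcal N(\tau f_{lh},1+\tau^2v)$. Under $g_0$ the labels are uniform. Only the third family needs two labels.

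Certain configurations with $j\le k$ will be called *good*. Let $\Phi(g,v)$ collect, over the good configurations, the tensors
$$\mathbb E_g\Big[\bigotimes_{l\le j}\big(\theta_{lh}\,r(f_{lh},v)\big)_h\ \Big|\ \mathbf z\Big].$$
In each family there are finitely many types of good configuration, so $\Phi$ takes values in a fixed finite-dimensional space. It is polynomial in $v$ and does not depend on $\nu$. The property to be verified is
$$\Phi(g,v)\in\mathcal V:=\text{affine hull of }\{\Phi(g',0):g'\text{ in the family}\}\quad\text{for all }g\text{ and }v\ge0. \tag{5}$$
Let $\beta$ be the expected number of nonempty blocks with at most $k$ observations whose configuration is not good.

**Lemma 2.** *Assume (5), and let each template $g$ have at most $C_gB$ leaves, where $B\ge1$. Suppose that, as $\nu\to\infty$,*
$$R\ge\nu^{1+\kappa},\qquad\lambda\to0,\qquad\lambda^2\beta\to0,\qquad\lambda RB/t\to0.$$
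*Then there are $c>0$ and two priors carried by $m\in\mathcal T_t$, built from finitely many templates, with residual variances $1$ and $1+c\tau^2\lambda$, whose data laws have total variation distance $o(1)$.*

*Proof.* Put $e_g(v)=\Phi(g,v)-\Phi(g_0,v)$. Choose $g_1,\dots,g_J$ so that the $e_{g_i}(0)$ form a basis of the direction space of $\mathcal V$. By (5) and continuity, the $e_{g_i}(v)$ form a basis of the same space for small $v$. Hence
$$\Phi(g_0,v)+\sum_i\lambda_ie_{g_i}(v)=\Phi(g_0,0)+\lambda\sum_ie_{g_i}(0) \tag{6}$$
has a solution with $|\lambda_i-\lambda|\le Cv$. Set $v=\lambda/C$, so that $0\le\lambda_i\le2\lambda$.

The first prior has variance parameter $0$ and assigns $g_i$ with probability $\lambda$. The second has parameter $v$ and assigns $g_i$ with probability $\lambda_i$. Both assign $g_0$ otherwise, independently across blocks.

Block memberships and configurations have the same law under both priors. Some block contains more than $k$ observations with probability at most $\nu^{k+1}/R^k\le1/\nu$. Condition on memberships and configurations outside this event. The blocks are then independent.

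*Good blocks.* For the standard normal density $\phi$, Taylor's formula gives
$$\Big\|\phi(\cdot-u)-\sum_{j\le k}\frac{(-u)^j}{j!}\phi^{(j)}\Big\|_1\le C|u|^{k+1}.$$
Insert $u=\tau(f_{lh}+\sqrt vZ)$, average over $Z$ and multiply over the observations. The density of the outcomes is then within $C\tau^{k+1}$ in $L_1$ of a linear function of the corresponding tensor in $\Phi$. This function is the same under both priors. By (6), the good blocks contribute at most $C\nu\tau^{k+1}=o(1)$ in total variation.

*Other blocks.* Under either prior, the outcomes have law $(1-s)P_0+sP'$ with $s\le2J\lambda$, where $P_0$ is their law under $g_0$. There are at most $k$ outcomes and the means are bounded, so $\chi^2(P',P_0)\le C$. The mixture is therefore within Hellinger distance $C\lambda$ of $P_0$. The two versions of $P_0$ are within Hellinger distance $Cv$ of each other. Squared Hellinger distance is subadditive over products, so these blocks contribute at most $C\lambda\sqrt\beta=o(1)$ on average.

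Finally, merge adjacent blocks with the empty template. The regression function becomes a tree whose number of leaves, minus one, has expectation at most $C\lambda RB$. By Markov's inequality it belongs to $\mathcal T_t$ with probability $1-o(1)$. Condition both priors on this event. ∎

By the usual reduction to testing, Lemma 2 gives a risk of at least $c'\nu^{-2\kappa}\lambda$. Each application below loses at most a factor $\nu^{4\kappa}\le n^{8\kappa}$ against the claimed rate. This suffices, since $\kappa$ and the sequences $N,t$ are arbitrary.

**Proof of Theorem 2.** The upper bound is Theorem 1(b). For the lower bound we treat the three terms of $\psi$ separately. The term $n^{-1/2}$ is the parametric bound for a Gaussian variance with $m=0$.

*Step 1: the term $(t/n^2)^{1/3}$.* We may assume $t\ge\sqrt n$. Use the uniform design, so that unlabeled covariates carry no information, and set $\nu=n$. The first family consists of the constant functions $f$ on a block. The configuration is the number of observations, and it is good if it equals one. Then $\Phi=r(f,v)$, and (5) follows from (4). Also $\beta\le n^2/R$. Take
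$$B=1,\qquad R=\lceil n^\kappa(tn)^{2/3}\rceil,\qquad\lambda=n^{-2\kappa}(t/n^2)^{1/3}.$$
Then $\lambda^2\beta\le n^{-5\kappa}$ and $\lambda R/t\le2n^{-\kappa}$, so Lemma 2 applies.

*Step 2: the term $t/N$ for rank-based estimators.* Reveal all responses and set $\nu=N$. Keep the uniform design. For the first covariate, reveal only the block memberships and the order within blocks. These determine its ranks.

The second family consists of the step functions of the first covariate. The configuration is the order within the block, the order statistics are latent, and every configuration with $j\le k$ is good. Let the steps have relative lengths $\ell_1,\dots,\ell_q$ and values $f_1,\dots,f_q$. By the multinomial formula, the tensor for $j$ ordered observations is $j!$ times the part of degree $j$ of
$$\exp\big(\ell_1r(f_1,v)\big)\otimes\cdots\otimes\exp\big(\ell_qr(f_q,v)\big). \tag{7}$$
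This is Chen's product [19], computed in the tensor algebra truncated above degree $k$.

For $v=0$, these tensors are polynomial in the lengths and lie in $\mathcal V$ on the open simplex. They therefore lie in $\mathcal V$ for all real lengths with sum one. For general $v$, write $c_a=c_a(r(f,v))$. The Lie product formula gives
$$\exp\big(\ell\,r(f,v)\big)=\lim_{M\to\infty}\Big(\bigotimes_{a\in\mathcal A}\exp\big(\ell c_a\,r(a,0)/M\big)\Big)^{\otimes M}.$$
Since $\sum_ac_a=1$, expression (7) is a limit of products with $v=0$ and real lengths summing to one. As $\mathcal V$ is closed, (5) holds. Apply Lemma 2 with
$$B=1,\qquad\beta=0,\qquad R=\lceil N^{1+\kappa}\rceil,\qquad\lambda=N^{-1-2\kappa}t.$$

*Step 3: arbitrary estimators.* Fix $N$. The priors of Step 2 are carried by finitely many step functions, with a finite set of values. Put all covariates but the first equal to zero, and let $\varphi(x,y)$ be any test between the two variances.

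Color each $N$-subset $S$ of $\{1-1/i:i\ge1\}$ by the list of numbers
$$\mathbb E\,\varphi(x,\mathbf m+\sigma\mathbf Z),\qquad\mathbf Z\sim\mathcal N(0,I_N),$$
rounded down to multiples of $1/N$. The list runs over the orderings $x$ of $S$, indexed by their ranks, over all vectors $\mathbf m$ of possible values, and over both variances. There are finitely many colors. Ramsey's theorem gives an infinite set $w_1<w_2<\cdots$ whose $N$-subsets all have the same color. Define a rank test $\varphi^*$ by evaluating $\varphi$ at $w_1,\dots,w_N$, arranged according to the observed ranks.

Let $U$ be the uniform covariate of Step 2. Replace it by $w_{\lceil MU\rceil}$, and replace $m$ by $w_i\mapsto m(i/M)$, which extends to a member of $\mathcal T_t$. For large $M$, with probability at least $1-1/N$, this creates no ties and changes no regression value in the sample. The rejection probability of $\varphi$ in the new model is then within $2/N$ of that of $\varphi^*$ in the old one. By Step 2, the two average error probabilities of $\varphi$ sum to at least $1-o(1)$. ∎

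**Proof of Theorem 3.** The bound for $\mathcal R_0$ was obtained above. For $\mathcal R_\eta$, reveal all responses and set $\nu=N$.

*Step 1: the third family.* Cut each block into two congruent halves $h=1,2$ along the first axis. Divide each half into a regular grid of cells $z\in\{1,\dots,B\}^p$.

Call a random function of $z$ a *field* if it has the form $G(\alpha_1(z_1),\dots,\alpha_p(z_p))$. Here $G$ is deterministic, and the $\alpha_i(u)$, $u\in\mathbb N$, are independent finite-valued variables whose laws depend only on $i$. A template is specified by such variables, a direction $o\le p$, and fields
$$\theta_1(z)=1-\theta_2(z)\in\Big[\frac{1-\eta}2,\frac{1+\eta}2\Big],\qquad f_h(z)=G_h(\alpha_o(z_o))\in[-1,1].$$
On cell $z$ of half $h$, the density is $2\theta_h(z)$ and the tree has value $f_h(z)$. The design is $\eta$-uniform, and the tree has at most $2B$ leaves on the block.

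The configuration $\mathbf z=(z^{(1)},\dots,z^{(j)})$ lists the cells of the observations, and the labels are their halves. Because $\theta_1+\theta_2=1$, the cells are uniform and independent of the latent variables. Positions within cells carry no information.

Call $\mathbf z$ good if, for at least one $i\le p$, the coordinates $z_i^{(1)},\dots,z_i^{(j)}$ are distinct. Then
$$\beta\le N(k^2/B)^p. \tag{8}$$
The tensors in $\Phi$ depend on $\mathbf z$ only through its pattern of ties. We index them by all good patterns, so that $\Phi$ does not depend on $B$.

*Step 2: unbiased rounding.* For $F=(F^1,F^2)\in(\mathbb R^{k+1})^2$, call $F^1_0+F^2_0$ its mass. For $a=(a_1,a_2)\in\mathcal A^2$ define
$$\begin{aligned}
\vartheta_1&=(k+1)\big(c_{a_1}(F^1)-c_{a_2}(F^2)\big)+F^2_0,\\
\vartheta_2&=(k+1)\big(c_{a_2}(F^2)-c_{a_1}(F^1)\big)+F^1_0,\\
T_aF&=\big(\vartheta_1r(a_1,0),\ \vartheta_2r(a_2,0)\big).
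\end{aligned}$$
The map $T_a$ is linear and preserves mass. Let $a$ be uniform on $\mathcal A^2$. By (4), $\mathbb E[\vartheta_h\mid a_h]=(k+1)c_{a_h}(F^h)$, and hence
$$\mathbb E\,T_a=I. \tag{9}$$

*Step 3: verification of (5).* For any field $F$ with values of mass one, write $\Phi(F)(\mathbf z)=\mathbb E\bigotimes_lF(z^{(l)})$. Define a new field by
$$(S_iF)(z)=T_{a(z_i)}F(z),$$
where the $a(u)$ are fresh independent uniform variables on $\mathcal A^2$. Independence gives
$$\Phi(S_iF)(\mathbf z)=\Lambda_i(\mathbf z)\,\Phi(F)(\mathbf z),\qquad\Lambda_i(\mathbf z)=\mathbb E\bigotimes_lT_{a(z_i^{(l)})}.$$
If coordinate $i$ has no ties, then $\Lambda_i(\mathbf z)=I$ by (9). On every good configuration, therefore,
$$(I-\Lambda_1)(I-\Lambda_2)\cdots(I-\Lambda_p)=0.$$
Expanding the product yields, on all good configurations simultaneously,
$$\Phi(F)=\sum_{q=1}^p(-1)^{q+1}\sum_{i_1<\dots<i_q}\Phi(S_{i_1}\cdots S_{i_q}F). \tag{10}$$
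The coefficients on the right sum to one.

Each field on the right has the form $(\vartheta_h(z)\,r(a_h(z_{i_1}),0))_h$ with $\vartheta_1+\vartheta_2=1$. It describes a template with direction $i_1$ and $v=0$, except that $\vartheta_h$ may leave the permitted interval. Replace $\vartheta_h$ by $\frac12+s(\vartheta_h-\frac12)$. For small $s$ this is a template, because $\vartheta_h$ takes finitely many values. Its moment vector is polynomial in $s$ and lies in $\mathcal V$ for small $s$, hence also for $s=1$.

Thus (10) gives $\Phi(F)\in\mathcal V$. The choice $F=(\theta_hr(f_h,v))_h$ proves (5).

*Step 4: parameters.* Take
$$B=\lceil(t^2/N)^{1/(p+2)}\rceil,\qquad R=\lceil N^{1+\kappa}\rceil,\qquad\lambda=N^{-2\kappa}\frac t{NB}.$$
Then $\lambda RB/t\le2N^{-\kappa}$, and (8) gives
$$\lambda^2\beta\le k^{2p}N^{-4\kappa}\frac{t^2}{NB^{p+2}}\le k^{2p}N^{-4\kappa}.$$
Lemma 2 completes the proof. ∎

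**Proof of Corollary 1.** The condition on $p$ gives $2^pL^{2p-2}=n^{o(1)}$. For $\mathcal R_\eta$, use Theorem 1(b) and $(t/n^2)^{1/3}\le\max\{n^{-1/2},t/n\}$. For $\mathcal R_0$, first simulate uniform covariates until $N=n^2$.

The lower bounds persist when independent uniform covariates are added. We may thus apply Theorem 3 in any fixed dimension $p_0$. Its denominator is at most $2n^{1/(p_0+2)}$, and $p_0$ is arbitrary. ∎

**Proof of Theorem 4.** We first consider a $K\times K$ layout with $K\ge n^{1+\kappa}$ and cell probabilities in $[1-\eta,1+\eta]/K^2$. The mean is the sum of a row effect and a column effect, each bounded by $1/4$. The response takes values in $\{-1,0,1\}$, with probabilities
$$q(\pm1;m,\sigma^2)=\tfrac12(m^2+\sigma^2\pm m),\qquad q(0;m,\sigma^2)=1-m^2-\sigma^2.$$
For $|m|\le1/2$ and $\sigma^2\in[1/4,1/2]$, this is a law with mean $m$ and variance $\sigma^2$. We show that the minimax risk in this layout is at least some $c>0$ for all $n\ge n_0$.

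*Step 1: the priors.* Let $k=\lceil2/\kappa\rceil$, and let $\mu$ be the Gauss–Hermite quadrature law with $2k+1$ nodes. It reproduces standard normal moments up to order $4k+1$. The normalized Hermite polynomials $P_0,\dots,P_{2k}$ are therefore orthonormal under $\mu$. Put
$$W(a,a')=\prod_{l=1}^k\ \sum_{j=0}^{2k}\rho_l^{\,j}P_j(a_l)P_j(a'_l).$$
Choose distinct $\rho_l\in(0,1)$ so small that $|W-1|\le\eta/3$ on the nodes. Integrating $W$ in either argument against $\mu^{\otimes k}$ gives one.

Lagrange interpolation provides $w_1,\dots,w_k$ with
$$\sum_lw_l(1-\rho_l)P(\rho_l)=P(1)\qquad\text{for all polynomials }P\text{ of degree less than }k. \tag{11}$$
Let $w_l^\pm$ be their positive and negative parts, and put $f_\pm(a)=\sum_l(\delta w_l^\pm)^{1/2}a_l$. Choose $\delta\in(0,1/8]$ so that $|f_\pm|\le1/4$ on the nodes.

Draw row types $a_u$ and column types $a'_{u'}$ independently from $\mu^{\otimes k}$. Give cell $(u,u')$ probability $W(a_u,a'_{u'})/(K^2\bar W)$, where $\bar W$ is the average of $W$ over all cells. These probabilities lie in the permitted range. The two hypotheses are
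$$m_\pm(u,u')=f_\pm(a_u)-f_\pm(a'_{u'}),\qquad\sigma_+^2=\tfrac14,\qquad\sigma_-^2=\tfrac14+2\delta.$$

*Step 2: the observed graph.* Regard the observations as edges between rows and columns. Let $E$ be the event that every component is a tree with at most $k$ edges. Cell probabilities are at most $2/K^2$. The expected number of cycles, including double edges, is thus at most $\sum_{j\ge1}(2n/K)^{2j}$. The expected number of subtrees with $k+1$ edges is at most $Cn^{k+1}/K^k$. Hence $\mathbb P(E)\to1$ under both priors.

On $E$, define measures by
$$Q_\pm\big((u_i,u_i',y_i)_{i\le n}\big)=K^{-2n}\,\mathbb E\prod_{i\le n}W(a_{u_i},a'_{u'_i})\,q\big(y_i;m_\pm(u_i,u_i'),\sigma_\pm^2\big).$$
Summing over the responses and integrating out vertices of degree one in succession shows that both have mass at most one.

*Step 3: $Q_+=Q_-$.* The expectation factorizes over components. On each component, the factors $W$ turn the types into a stationary Markov chain indexed by a tree. The product of the factors $q$ is a polynomial in the types of total degree at most $2k$.

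In coordinate $l$, the transition maps $P_j$ to $\rho_l^jP_j$ for $j\le2k$. So does the Gaussian transition with correlation $\rho_l$. Integrating out a vertex of degree one never raises the total degree. We may therefore compute the expectation for the Gaussian chain, reading $q$ as a polynomial.

For that chain, the vector $\mathbf m_\pm$ of edge means is centered Gaussian. Its variances equal $2\delta\sum_lw_l^\pm(1-\rho_l)$. Two distinct edges separated by $j\le k-2$ other edges have covariance
$$(-1)^j\delta\sum_lw_l^\pm(1-\rho_l)^2\rho_l^j.$$
Apply (11) to $P=1$ and to $P(x)=(1-x)x^j$. It follows that $\operatorname{Cov}(\mathbf m_+)=\operatorname{Cov}(\mathbf m_-)+2\delta I$. Thus $\mathbf m_+$ has the law of $\mathbf m_-$ plus independent $\mathcal N(0,2\delta)$ variables. For such a variable $\xi$,
$$\mathbb E\,q(y;m+\xi,\sigma^2)=q(y;m,\sigma^2+2\delta).$$
This proves $Q_+=Q_-$.

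*Step 4: normalization.* The variables $W(a_u,a'_{u'})-1$ are centered and uncorrelated, so $\mathbb E(\bar W-1)^2\le K^{-2}$. With probability $1-o(1)$ we have $|\bar W-1|\le(nK)^{-1/2}$, and then $\bar W^{-n}\le1+o(1)$.

Restricted to this event and to $E$, both data laws have mass $1-o(1)$ and are bounded by $(1+o(1))Q_+$. Their total variation distance is consequently $o(1)$. The minimax risk in the layout is at least $c=\delta/4$ for $n\ge n_0$.

Part (a) follows by taking $K=t$ equal intervals on each of the first two axes.

*Step 5: proof of (b).* Let $d(\gamma)$ be the fat-shattering dimension of $\mathcal G$. It is the largest number of points $x_i$ admitting levels $s_i$ such that, for every sign vector $e$, some $g\in\mathcal G$ satisfies $e_i(g(x_i)-s_i)\ge\gamma$ for all $i$.

Mendelson and Vershynin [20, Theorem 1] proved that, for every probability measure and $s\in(0,1)$, the $L_2$ covering number of $\mathcal G$ at radius $s$ is at most $(2/s)^{C_0d(c_0s)}$, with absolute constants $C_0,c_0$. The risk of least squares is at most
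$$2\,\mathbb E\sup_f|(\mathbb P_n-\mathbb P)(f^2-2Yf)|,$$
up to an arbitrarily small optimization error. Symmetrization and an empirical $s$-net bound this by
$$Cs+C\sqrt{(1+d(c_0s))\log(2/s)/n}.$$
Hence $n_{reg}(u)\le C_u(1+d(\gamma))$ for some $\gamma=\gamma(u)\in(0,1]$.

Take $c,n_0$ from the layout with $\eta=1/2$, and put $u'=c\gamma^2/2$. We may assume $n_{var}(u')<\infty$. Let $n=\max\{n_0,n_{var}(u')\}$ and $K=\lceil n^{1+\kappa}\rceil$, and suppose $d(\gamma)\ge K$.

The convex hull of the shattering functions contains the cube $\prod_{i\le K}[s_i-\gamma,s_i+\gamma]$, since its support function dominates that of the cube. Replace an observation $(i,j,Y)$ of the layout by
$$\big((x_i,x_j),\ \tfrac12(s_i+s_j)+\gamma Y\big).$$
By convexity, this yields a distribution in the model for $\mathcal G$. Its residual variance is $\gamma^2\sigma^2$. Every estimator therefore has worst-case risk at least $c\gamma^2>u'$, a contradiction. Thus $d(\gamma)<K$, which proves (b). ∎
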